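\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\eg{\varepsilon}
\newcommand\HH{\mathbb H}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cM{\mathcal M}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cN{\mathcal N}
\newcommand\cS{\mathcal S}
\newcommand\ii{\mathrm i}
\newcommand\tr{\operatorname{tr}}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}
\newcommand\convP{\stackrel{P}{\rightarrow}}

\begin{document}

\title{Estimation of the long--run covariance of functional time series
with arbitrary data driven bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies the kernel estimator of the long--run covariance operator
of a functional time series. Horv\'ath, Kokoszka and Reeder proved its
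consistency in the Hilbert--Schmidt norm for a deterministic bandwidth. We show
that, for the usual weight functions, it converges in the trace norm, uniformly
over the bandwidths in $[a_N,b_N]$, whenever $a_N\to\infty$ and $b_N=o(N)$. Two
moments suffice, and their dependence condition $\sum\nu_m<\infty$ is relaxed to
the optimal $\sum m^{-1/2}\nu_m<\infty$. For general martingale differences the
uniform result needs more than two moments: it holds with the moment function
$x^2\log\log\log\log x$, and fails if the logarithmic factor is replaced by one
of smaller order. We also characterize the weight functions which give trace
norm consistency, and justify a two sample test which uses all empirical
eigenvalues and data driven bandwidths.
\end{abstract}

\section{Introduction}\label{s:I}

Inference for the mean of a sequence of dependent curves rests on an estimate of
its long--run covariance operator $C$. The standard estimate is a sum of sample
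autocovariances with weights $K(k/h)$, where $h$ is a bandwidth. Horv\'ath,
Kokoszka and Reeder (2013), abbreviated below as HKR, proved that it converges
in probability in the Hilbert--Schmidt norm if the curves are
$L^2$--$m$--approximable and $h=h(N)$ is a deterministic sequence with
$h\to\infty$ and $h/N\to0$. Current work still relies on this theorem, see e.g.\
Kirch, Rano\v{s}ov\'a and Wendler (2026). It leaves two gaps. In practice, $h$
is selected after looking at the data. Moreover, the limits of norm based test
statistics involve all eigenvalues of $C$. To estimate these limits, one needs
the errors of the empirical eigenvalues to be small in $\ell^1$, whereas the
Hilbert--Schmidt norm controls them only in $\ell^2$.

We make three contributions: 1) we prove consistency in the trace norm,
uniformly over the whole admissible range of bandwidths, with two moments and
under a weaker dependence condition than that of HKR; 2) we find the moment
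condition which such uniformity requires for martingale differences, and more
generally under Hannan's condition; 3) we determine which of the weight
functions of HKR give trace norm consistency.

The theory developed for functional data after HKR is mostly concerned with
rates and asymptotic normality in the Hilbert--Schmidt norm, and assumes at
least four moments, see Panaretos and Tavakoli (2013), Berkes, Horv\'ath and
Rice (2016) and van Delft (2020). Particular bandwidth selection rules are
studied by Horv\'ath, Rice and Whipple (2016) and Rice and Shang (2017), and,
for vectors, by Andrews (1991). The results closest to ours are finite
dimensional. De Jong and Davidson (2000) prove consistency for near epoch
dependent vectors with approximation errors of order $m^{-1/2-\epsilon}$. They
allow a random bandwidth whose ratio to a deterministic sequence stays away from
zero and infinity in probability. Liu and Wu (2010) treat scalar series with two
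moments, summable physical dependence measures and a deterministic bandwidth.
Uniformity in the bandwidth is a familiar goal in density estimation, see
Einmahl and Mason (2005), but to our knowledge Theorems~\ref{t:main} and
\ref{t:sharp} are new even for scalar time series.

Several ingredients of our proofs are classical. Like de Jong and Davidson
(2000) and Liu and Wu (2010), we use the Fourier transform of $K$. The
martingale approximation is that of Gordin (1969) and Hannan (1973).
Lemma~\ref{l:part} combines two known features of Brownian motion: its quadratic
variation is stable over partitions of logarithmically small mesh (Dudley,
1973), and its square variation over $q$ grid points is of order $\log\log q$
(see Taylor, 1972, Qian, 1998, and Lewko and Lewko, 2015). Monroe (1976)
discovered that the quadratic sums of a martingale along nested partitions can
be unbounded. Our counterexample is based on a quantitative form of this
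phenomenon.

The dependence conditions are introduced in Section~\ref{ss:dep}.
Section~\ref{s:lr} contains the results on the estimator, and Section~\ref{s:te}
applies them to the two sample problem. The proofs are given in
Sections~\ref{s:p-lr} and \ref{s:p-te}.

\subsection{Weakly dependent functional time series}\label{ss:dep}

The curves take values in a real separable Hilbert space $\HH$, for example
$L^2([0,1])$. We write $x\otimes y=\langle y,\cdot\rangle x$ and
$\|Y\|_2=(E\|Y\|^2)^{1/2}$. The Hilbert--Schmidt and trace norms of an operator
are denoted by $\|\cdot\|_\cS\le\|\cdot\|_\cN$. The first is the $L^2$ norm of
its kernel. Let $T$ be an invertible ergodic measure preserving map of the
probability space, and put $Y_i=Y\circ T^i$ for any random element $Y$.
Throughout,
\begin{equation}\label{e:model}
X_i=\mu+\eg_i,\qquad \eg_i=\eg_0\circ T^i,\qquad E\eg_0=0,\qquad
\|\eg_0\|_2<\infty .
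\end{equation}

Our first condition concerns functions of iid innovations $\delta_j$, with $T$
the shift. Setting $\nu_m=\|\eg_0-E(\eg_0\mid\delta_j,|j|<m)\|_2$, we require
that
\begin{equation}\label{e:A}
\eg_i=f(\ldots,\delta_{i+1},\delta_i,\delta_{i-1},\ldots)
\quad\text{and}\quad \sum_{m\ge1}m^{-1/2}\nu_m<\infty .
\end{equation}
In HKR, $f$ does not depend on future innovations, and dependence is measured by
the $L^2$ change in $\eg_0$ caused by resampling
$\delta_{-m},\delta_{-m-1},\ldots$. This change equals $\sqrt2\,\nu_m$, so they
assume $\sum\nu_m<\infty$.

The other two conditions do not refer to innovations. Let $\cF_i=T^{-i}\cF_0$ be
an increasing filtration and $P_kY=E(Y|\cF_k)-E(Y|\cF_{k-1})$. We call $D$ a
martingale difference if $D=P_0D$. Hannan's condition is
\begin{equation}\label{e:H}
\eg_0=\sum_{k\in\mathbb Z}P_k\eg_0\quad\text{and}\quad
\sum_{k\in\mathbb Z}\|P_k\eg_0\|_2<\infty .
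\end{equation}
It follows from \eqref{e:A}, with $\cF_0=\sigma(\delta_j,j\le0)$, because
$\nu_m$ is nonincreasing and
$\sum_{m\le|k|<2m}\|P_k\eg_0\|_2\le(2m)^{1/2}\nu_m$. Finally, let
$\log_1x=\log\max(x,e)$ and $\log_{k+1}x=\log_1\log_kx$. The function
\[
\psi(x)=x^2\log_4x
\]
is convex, and defines the Orlicz norm
$\|Y\|_\psi=\inf\{t>0:E\psi(\|Y\|/t)\le1\}$. Our third condition is
\begin{equation}\label{e:Hpsi}
\eg_0=\sum_{k\in\mathbb Z}P_k\eg_0\quad\text{and}\quad
\sum_{k\in\mathbb Z}\|P_k\eg_0\|_\psi<\infty .
\end{equation}
For a martingale difference, \eqref{e:H} always holds, and \eqref{e:Hpsi} means
that $E\|\eg_0\|^2\log_4\|\eg_0\|<\infty$.

\section{Uniform consistency of the long--run variance estimator}\label{s:lr}

Since
$\|E\eg_k\otimes\eg_0\|_\cN\le\sum_j\|P_{j-k}\eg_0\|_2\|P_j\eg_0\|_2$, under
\eqref{e:H} the long--run covariance operator
\begin{equation}\label{e:C}
C=\sum_{k\in\mathbb Z}E\,\eg_k\otimes\eg_0
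=\lim_{N\to\infty}\frac1N\sum_{i,j=1}^NE\,\eg_i\otimes\eg_j
\end{equation}
is well defined, with convergence in the trace norm. The estimator of HKR is
\[
\hat C_{N,h}=\frac1N\sum_{i,j=1}^NK\Big(\frac{i-j}h\Big)
(X_i-\bar X_N)\otimes(X_j-\bar X_N),
\]
where $\bar X_N$ is the sample mean. We assume that
\begin{equation}\label{e:K}
K\text{ is even, continuous and integrable, and }K(0)=1,
\end{equation}
and put $\kappa(u)=(2\pi)^{-1}\int K(t)\cos(ut)dt$. For a function $w$ on the
line, let $\bar w(u)=\sup_{|v|\ge|u|}|w(v)|$. The uniform result uses the
condition
\begin{equation}\label{e:Kbar}
\int\bar\kappa(u)du<\infty .
\end{equation}
It holds whenever $\kappa(u)=O(u^{-2})$. This covers the Bartlett, Parzen,
Tukey--Hanning and quadratic spectral weights, and the flat top weights used by
HKR.

\begin{Theorem}\label{t:main}
Suppose \eqref{e:model}, \eqref{e:K} and \eqref{e:Kbar} hold, together with
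either \eqref{e:A} or \eqref{e:Hpsi}. If $a_N\le b_N$, $a_N\to\infty$ and
$b_N/N\to0$, then
\begin{equation}\label{e:main}
E\sup_{a_N\le h\le b_N}\|\hat C_{N,h}-C\|_\cN\to0 .
\end{equation}
Consequently, $\|\hat C_{N,\hat h}-C\|_\cN\convP0$ for every random bandwidth
$\hat h=\hat h(N)$ such that
\begin{equation}\label{e:hhat}
\hat h\convP\infty\quad\text{and}\quad\hat h/N\convP0 .
\end{equation}
\end{Theorem}

Nothing is assumed about the rule which produces $\hat h$, and $\hat h$ need not
be comparable to any deterministic sequence.

The rate in \eqref{e:A} cannot be relaxed. Indeed, let $w_m\downarrow0$ and
$\sum m^{-1/2}w_m=\infty$. Put
$\rho_k=(w_{2^{k+1}}^2-w_{2^{k+2}}^2)^{1/2}$ and $c_j=2^{-k/2}\rho_k$ for
$2^k\le j<2^{k+1}$, $k\ge0$. The process $\eg_i=\sum_{j\ge1}c_j\delta_{i-j}$
with standard normal $\delta_j$ has $\nu_m\le w_m$. Since
$w_{2^{k+1}}\le\sum_{l\ge k}\rho_l$, we have $\sum c_j=\sum2^{k/2}\rho_k=\infty$,
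so its long--run variance is infinite.

The next theorem shows that the four logarithms in \eqref{e:Hpsi} are also
needed, even if $h$ is confined to a range typical of applications.

\begin{Theorem}\label{t:sharp}
Suppose $K$ satisfies \eqref{e:K}, is Lipschitz and has bounded support. Let
$g:[0,\infty)\to[1,\infty)$ be nondecreasing, with $g(x)=o(\log_4x)$ as
$x\to\infty$. Then there are real martingale differences
$\eg_i=f(\delta_i,\delta_{i-1},\ldots)$ with $E\eg_0^2g(|\eg_0|)<\infty$ such
that, for every $x>0$,
\[
\limsup_{N\to\infty}
P\Big\{\sup_{N^{1/6}\le h\le N^{1/3}}\hat C_{N,h}>x\Big\}\ge e^{-1}.
\]
\end{Theorem}

For a deterministic bandwidth the logarithms disappear, and the role of $K$ can
be described exactly.

\begin{Theorem}\label{t:det}
Suppose \eqref{e:model} and \eqref{e:K} hold, and $h=h(N)$ is deterministic,
with $h\to\infty$ and $h/N\to0$.

(i) If \eqref{e:H} holds and $\int|\kappa|<\infty$, then
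$E\|\hat C_{N,h}-C\|_\cN\to0$.

(ii) If \eqref{e:A} holds and $K$ has bounded support, then
$E\|\hat C_{N,h}-C\|_\cS\to0$.

(iii) If $K$ has bounded support, $\int|\kappa|=\infty$ and $\dim\HH=\infty$,
then there are bounded iid $\eg_i$ such that $\|\hat C_{N,h}\|_\cN\convP\infty$
along a subsequence.
\end{Theorem}

Part (ii) contains the consistency theorem of HKR for all their weight
functions. By (i) and (iii), such a weight function guarantees trace norm
consistency in infinite dimension if and only if $\kappa$ is integrable.
Part (i) also applies to the series of Theorem~\ref{t:sharp}. For that series,
every admissible deterministic bandwidth gives a consistent estimator, but the
conservative rule of reporting the largest estimate does not.

The three theorems are proven in Section~\ref{s:p-lr}.

\section{Testing the equality of mean functions without projections}\label{s:te}

Let $X_i=\mu+\eg_i$, $1\le i\le N$, and $X_j^*=\mu^*+\eg_j^*$, $1\le j\le M$, be
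independent samples with long--run covariance operators $C$ and $C^*$. The
hypothesis $H_0:\mu=\mu^*$ is rejected in favor of $H_A:\mu\ne\mu^*$ for large
values of
\[
U_{N,M}=\frac{NM}{N+M}\|\bar X_N-\bar X_M^*\|^2 .
\]
We assume that, as $\min(N,M)\to\infty$,
\begin{equation}\label{e:theta}
\frac N{N+M}\to\theta\in[0,1]\quad\text{and}\quad
\Sigma:=(1-\theta)C+\theta C^*\ne0 .
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of $\Sigma$. HKR justify
tests based on a fixed number $p$ of them. These tests require
$\lambda_1>\ldots>\lambda_{p+1}$, and are shown to be consistent if $\mu-\mu^*$
is not orthogonal to the first $p$ eigenfunctions. Theorem~\ref{t:main} allows
us to calibrate $U_{N,M}$ itself. Let $\hat\lambda_1\ge\hat\lambda_2\ge\ldots$
be the positive eigenvalues, followed by zeros, of
\[
\hat\Sigma=\frac M{N+M}\hat C_{N,\hat h}+\frac N{N+M}\hat C^*_{M,\hat h^*}.
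\]
For $0<\alpha<1$, let $\hat q_\alpha$ be the $(1-\alpha)$ quantile, given the
data, of $\sum_i\hat\lambda_iz_i^2$, where the $z_i$ are independent standard
normal variables, independent of the data.

\begin{Theorem}\label{t:test}
Suppose both samples satisfy the assumptions of Theorem~\ref{t:main}, both
bandwidths satisfy \eqref{e:hhat} for their respective sample sizes, and
\eqref{e:theta} holds. Then $\sum_i|\hat\lambda_i-\lambda_i|\convP0$. Moreover,
$P\{U_{N,M}>\hat q_\alpha\}$ tends to $\alpha$ under $H_0$, and to $1$ under
$H_A$.
\end{Theorem}

\section{Proofs of the results of Section \ref{s:lr}}\label{s:p-lr}

We first bound the maximal function of the periodogram at frequency zero. These
bounds reduce Theorem~\ref{t:main} to the case of bounded finite dimensional
martingale differences. The letter $c$ denotes constants, which are absolute in
Lemmas~\ref{l:mdep}--\ref{l:app} and may later depend on $K$.

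For $x=(x_1,\ldots,x_N)\in\HH^N$, extended by zeros, define
\[
I_x(\lambda)=\frac1N\Big\|\sum_jx_je^{\ii j\lambda}\Big\|^2,\qquad
\cM(x)=\sup_{r>0}\frac1{2r}\int_{-r}^rI_x(\lambda)d\lambda,
\]
\[
B_n(x)=\frac1N\sum_{i,j}\Big(1-\frac{|i-j|}n\Big)_+\langle x_i,x_j\rangle
=\frac1{Nn}\sum_{t\in\mathbb Z}\|x_{t+1}+\ldots+x_{t+n}\|^2 .
\]
The square roots of these quantities are seminorms in $x$, and
$I_x(0)\le\cM(x)\le\sum\|x_i\|^2$. A random element $Y$ used as an argument
stands for $(Y_1,\ldots,Y_N)$. Let $n_0$ be the power of two in $[N,2N)$ and
$\cD=\{1,2,4,\ldots,n_0\}$. Then
\begin{equation}\label{e:MB}
\cM(x)\le c\Big(I_x(0)+\max_{n\in\cD}B_n(x)\Big).
\end{equation}
Indeed, $B_n(x)=\int_{-\pi}^\pi F_nI_x$, where the Fej\'er kernel $F_n\ge0$ is
at least $2n/\pi^3$ on $[-\pi/n,\pi/n]$. So the average of $I_x$ over $[-r,r]$
is at most $\pi^2B_n(x)/2$ if $\pi/(2n)<r\le\pi/n$. By periodicity, it is at
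most $2B_1(x)$ if $r>\pi$. For $n>n_0$, we have
$B_n(x)=(1-n_0/n)I_x(0)+(n_0/n)B_{n_0}(x)$.

\begin{Lemma}\label{l:mdep}
If $Y$ is a mean zero function of $\delta_j$, $|j|<m$, then
$E\cM(Y)\le cm\|Y\|_2^2$ for all $N$.
\end{Lemma}

\begin{proof}
Let $\|Y\|_2=1$ and $q=2m$. If $N\le q$, use $\cM(Y)\le\sum\|Y_i\|^2$.
Otherwise, let $y$ be obtained from $(Y_1,\ldots,Y_N)$ by keeping one residue
class of indices modulo $q$ and replacing the other entries by zeros. At most
$2N/q$ entries are kept, and they are independent. Thus
$EI_y(0)=EB_1(y)\le2/q$. The variables $\langle y_i,y_j\rangle$, $i<j$, are
orthogonal, with second moments at most one. Hence
\[
\sum_{n\in\cD}E(B_n(y)-B_1(y))^2
\le\sum_{n\in\cD}\frac4{N^2}\cdot\frac{2N}q\cdot\frac nq\le\frac{32}{q^2}.
\]
By \eqref{e:MB}, $E\cM(y)\le c/q$. The triangle inequality over the $q$ classes
gives $E\cM(Y)\le cq$.
\end{proof}

\begin{Lemma}\label{l:part}
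Let $0=S_0,S_1,\ldots,S_N$ be a square integrable martingale in $\HH$, and let
$\Pi_1,\ldots,\Pi_L$ be deterministic partitions of $\{1,\ldots,N\}$ into
intervals $(i,j]$. Then
\[
E\max_{l\le L}\sum_{(i,j]\in\Pi_l}\|S_j-S_i\|^2\le c\log_3L\;E\|S_N\|^2 .
\]
\end{Lemma}

\begin{proof}
Summing over the coordinates in an orthonormal basis, we may assume that
$\HH=\mathbb R$. Let $W$ be a Brownian motion with respect to a filtration
$(\cG_t)$. For stopping times $\sigma=(\sigma_0\le\ldots\le\sigma_N)$, put
\[
V(\sigma)=\max_{l\le L}
\Big(\sum_{(i,j]\in\Pi_l}(W(\sigma_j)-W(\sigma_i))^2\Big)^{1/2}.
\]
As the first step, we show that
\begin{equation}\label{e:unit}
E(V^2(\sigma)\mid\cG_0)\le c\log_3L\qquad\text{if }\sigma_N\le1 .
\end{equation}
Let $q=2^d$ be the smallest power of two with $q\ge\log_1L$. Arrange the times
$\sigma_i$ used by $\Pi_l$ and the grid points $0,1/q,\ldots,1$ in increasing
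order. This gives a sequence of stopping times with gaps at most $1/q$. Let
$\Gamma_l$ be the sum of the squared increments of $W$ along it. Let $\Gamma$ be
the largest sum of squared increments of $W$ over partitions of $[0,1]$ whose
points lie on the grid. Cutting each $[\sigma_i,\sigma_j]$ at its first and last
interior grid points, if there are any, we obtain
$V^2(\sigma)\le3\max_l\Gamma_l+3\Gamma$.

The process $(1+qt)^{-1/2}\exp\{qW^2(t)/(2+2qt)\}$ is a Gaussian mixture of
exponential martingales. For $t\le1/q$ it is at least $\exp\{qW^2(t)/4-qt/2\}$.
The strong Markov property and optional stopping, applied to each gap in turn,
give $E(\exp\{q\Gamma_l/4-q/2\}\mid\cG_0)\le1$. By Jensen's inequality,
\[
E(\max_l\Gamma_l\mid\cG_0)\le(4/q)(\log L+q/2)\le6 .
\]

Next, let $\omega_{k,j}$ be the oscillation of $W$ on $[j2^{-k},(j+2)2^{-k}]$,
where $0\le k\le d$ and $0\le j<2^k$. Assign to a grid interval $J$ the pair
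$(k,j)$ for which $2^{-k-1}<|J|\le2^{-k}$ and the left endpoint of $J$ lies in
$[j2^{-k},(j+1)2^{-k})$. For any $A>0$, the squared increment over $J$ is at
most $2A|J|+(\omega_{k,j}^2-A2^{-k})_+$. A partition uses each pair at most
twice. By scaling and the bound $P\{\omega_{0,0}^2>x\}\le4e^{-x/16}$,
\[
E(\Gamma\mid\cG_0)\le2A+2(d+1)E(\omega_{0,0}^2-A)_+\le2A+c(d+1)e^{-A/16}.
\]
Taking $A=16\log(d+2)\le c\log_3L$ proves \eqref{e:unit}.

In the second step we use the Skorokhod embedding of martingales (Kallenberg,
2002, Theorem 14.16): there are a Brownian motion $W$ and stopping times
$0=\tau_0\le\ldots\le\tau_N$ such that $(W(\tau_i))$ has the law of $(S_i)$ and
$E\tau_N=ES_N^2$. For $k\in\mathbb Z$, let $V_k$ be the value of $V$ at the
times $(\tau_i\vee2^k)\wedge2^{k+1}$. By the triangle inequality,
$V(\tau)\le\sum_kV_k$. The variable $V_k$ is $\cG_{2^{k+1}}$--measurable and
vanishes on $\{\tau_N\le2^k\}$. By \eqref{e:unit} and scaling,
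\[
E(V_k^2\mid\cG_{2^k})\le c\,2^k\log_3L\;\mathbf 1\{\tau_N>2^k\}.
\]
Thus $\sum_kE(V_k\mid\cG_{2^k})\le c(\tau_N\log_3L)^{1/2}$. The variables
$V_k-E(V_k\mid\cG_{2^k})$ are orthogonal, and their second moments sum to at
most $c\log_3L\,E\tau_N$. Together, these bounds give
$EV^2(\tau)\le c\log_3L\,E\tau_N$.
\end{proof}

\begin{Lemma}\label{l:md}
If $D$ is a martingale difference, then $E\cM(D)\le c\|D\|_\psi^2$ for all $N$.
\end{Lemma}

\begin{proof}
For $n\in\cD$, let $\Pi_{n,s}$ cut $\{1,\ldots,N\}$ after the points of
$s+n\mathbb Z$. Then $NB_n(D)$ is the average over $s=1,\ldots,n_0$ of
$\sum_{J\in\Pi_{n,s}}\|\sum_{i\in J}D_i\|^2$. Applying Lemma~\ref{l:part} for
each $s$, we get, for any nonempty $\cE\subset\cD$,
\begin{equation}\label{e:few}
E\max_{n\in\cE}B_n(D)\le c\log_3|\cE|\;\|D\|_2^2 .
\end{equation}
We may assume that $E\psi(\|D\|)\le1$, so that $\|D\|_2\le1$. Set $j_0=0$,
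$j_k=\exp\exp\exp(2^k)$ for $k\ge1$, and
\[
\cE_k=\{n_02^{-j}\in\cD:\ j_k\le j<j_{k+1}\},\qquad\beta_k=2^{j_k/4}.
\]
Then $\log_3|\cE_k|\le c2^k$ and $2^k\le c\log_4\beta_k$. For a given $k$, write
$D=D'+D''$, where $D'=P_0(D\mathbf 1\{\|D\|\le\beta_k\})$ and
$D''=P_0(D\mathbf 1\{\|D\|>\beta_k\})$. For $n=n_02^{-j}\in\cE_k$,
\[
B_n(D)\le4B_1(D)+2|B_n(D')-B_1(D')|+4B_1(D'')+2B_n(D'').
\]
Since $\|D'\|\le2\beta_k$ and $\|D'\|_2\le1$, the orthogonality of martingale
differences yields
\[
E(B_n(D')-B_1(D'))^2\le16\beta_k^2n/N\le32\cdot2^{-j/2}.
\]
We apply \eqref{e:few} to $D''$ and $\cE_k$, and sum over $k$ and $j$, to obtain
\[
E\max_{n\in\cD}B_n(D)\le4+c\sum_{j\ge0}2^{-j/4}
+c\sum_{k\ge0}2^kE\|D\|^2\mathbf 1\{\|D\|>\beta_k\}.
\]
The right--hand side is bounded because
$\sum_k2^k\mathbf 1\{x>\beta_k\}\le c\log_4x$. As $EI_D(0)\le1$, the claim
follows from \eqref{e:MB}.
\end{proof}

Theorems~\ref{t:main} and \ref{t:det}(i) are proven together. The set of
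bandwidths $\cH_N$, the norm $[w]$ of an even function $w$, and the norm
$\tn Y$ of a random element have the following meanings in the two cases:
\[
\begin{array}{llll}
\text{Theorem \ref{t:main}:}&\cH_N=[a_N,b_N],&[w]=\int\bar w,&
\tn Y^2=\sup_NE\cM(Y);\\[1mm]
\text{Theorem \ref{t:det}(i):}&\cH_N=\{h(N)\},&[w]=\int|w|,&
\tn Y^2=\sup_{N,\lambda}EI_Y(\lambda).
\end{array}
\]
In both cases $\tn{Y\circ T}=\tn Y$ and $EI_Y(0)\le\tn Y^2$. Being a supremum of
$L^2$--continuous seminorms, $\tn\cdot$ is subadditive over $L^2$--convergent
series.

\begin{Lemma}\label{l:app}
Under the assumptions of Theorem~\ref{t:main} or \ref{t:det}(i), for every
$\eta>0$ there are a bounded martingale difference $D$ with values in a finite
dimensional subspace, and an element $Z$ with $\tn Z<\infty$, such that
\[
\tn{\eg_0-D-(Z\circ T-Z)}<\eta .
\]
In particular, $\tn{\eg_0}<\infty$.
\end{Lemma}

\begin{proof}
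Consider first Theorem~\ref{t:main} under \eqref{e:Hpsi}. The
$\xi^{(k)}=(P_k\eg_0)\circ T^{-k}$ are martingale differences. By
Lemma~\ref{l:md}, $\sum_{|k|\le m}\xi^{(k)}\circ T^k$ converges to $\eg_0$ in
$\tn\cdot$ as $m\to\infty$. This sum differs from $\xi=\sum_{|k|\le m}\xi^{(k)}$
by $Z\circ T-Z$, where $Z$ is a finite linear combination of shifts of the
$\xi^{(k)}$. Since $\psi(2x)\le c\psi(x)$, there is a simple function $Y$ with
$\|\xi-Y\|_\psi$ as small as we wish. We take $D=P_0Y$, for which
$\tn{\xi-D}\le c\|\xi-Y\|_\psi$. For Theorem~\ref{t:det}(i) the argument is the
same with $\|\cdot\|_2$ in place of $\|\cdot\|_\psi$, because then
$\tn D=\|D\|_2$ for martingale differences.

Under \eqref{e:A}, put $Y^{(0)}=E(\eg_0\mid\delta_0)$ and, for $r\ge1$,
\[
Y^{(r)}=E(\eg_0\mid\delta_j,|j|<2^r)-E(\eg_0\mid\delta_j,|j|<2^{r-1}).
\]
Since $\|Y^{(r)}\|_2\le\nu_{2^{r-1}}$ and $\nu_m$ is nonincreasing,
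\begin{equation}\label{e:dyadic}
\eg_0=\sum_{r\ge0}Y^{(r)},\qquad\sum_{r\ge0}\alpha_r<\infty,\quad
\text{where }\alpha_r=2^{r/2}\|Y^{(r)}\|_2 .
\end{equation}
By Lemma~\ref{l:mdep}, the series converges in $\tn\cdot$. By the same lemma,
each partial sum can be approximated in $\tn\cdot$ by bounded mean zero
functions of the same innovations. Such functions satisfy \eqref{e:Hpsi}, so the
first part of the proof applies to them.
\end{proof}

\begin{proof}[{\sc Proof of Theorems \ref{t:main} and \ref{t:det}}(i)]
For an even integrable $w$, let $K_w(t)=\int w(u)\cos(ut)du$, so that
$K_\kappa=K$. Define
\[
Q_h^w(x,y)=\frac1N\sum_{i,j=1}^NK_w\Big(\frac{i-j}h\Big)x_i\otimes y_j,\qquad
R_h^w(x)=\int|w(u)|I_x(u/h)du .
\]
Expanding the cosine of a difference and using the Cauchy--Schwarz inequality,
we get
\begin{equation}\label{e:CS}
\|Q_h^w(x,y)\|_\cN\le\big(R_h^w(x)R_h^w(y)\big)^{1/2}.
\end{equation}
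We also have
\begin{equation}\label{e:R}
E\sup_{h\in\cH_N}R_h^w(Y)\le[w]\,\tn Y^2 .
\end{equation}
For a single bandwidth this is Fubini's theorem. In the uniform case, $\bar w$
is a mixture of indicators of symmetric intervals, so
$R_h^w(x)\le\cM(x)\int\bar w$.

For a sequence $x$ of random elements of $\HH^N$, $N\ge1$, consider the seminorm
$p(x)=\limsup_N(E\sup_{h\in\cH_N}R_h^\kappa(x))^{1/2}$. By \eqref{e:CS},
\begin{equation}\label{e:cont}
\limsup_{N\to\infty}E\sup_{h\in\cH_N}\|Q_h^\kappa(x,x)-Q_h^\kappa(y,y)\|_\cN
\le p(x-y)\big(2p(x)+p(x-y)\big).
\end{equation}

{\em Step 1: $p(x)=0$ for $x=(\bar\eg_N,\ldots,\bar\eg_N)$.} Here $\bar\eg_N$ is
the mean of the errors. We have
\[
R_h^\kappa(x)\le I_\eg(0)\int|\kappa(u)|
\min\Big(1,\frac1{N^2\sin^2(u/(2h))}\Big)du .
\]
By dominated convergence, the integral tends to zero along every sequence
$h\in\cH_N$, and hence uniformly. It remains to note that
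$EI_\eg(0)\le\tn{\eg_0}^2$.

{\em Step 2: $p(Z\circ T-Z)=0$ if $\tn Z<\infty$.} Summation by parts gives
\[
I_{Z\circ T-Z}(\lambda)\le3\min(4,\lambda^2)I_Z(\lambda)
+3(\|Z_1\|^2+\|Z_{N+1}\|^2)/N .
\]
By \eqref{e:R}, it suffices to check that $[w_a]\to0$ as $a\to\infty$, where
$w_a(u)=|\kappa(u)|\min(4,u^2/a^2)$. This follows by dominated convergence,
using in the uniform case the bound
$\bar w_a(u)\le\bar\kappa(u)/a+4\bar\kappa(|u|\vee\sqrt a)$.

{\em Step 3: if $D$ is as in Lemma~\ref{l:app}, then}
\begin{equation}\label{e:bdd}
E\sup_{h\in\cH_N}\|Q_h^w(D,D)-K_w(0)\,ED\otimes D\|_\cN\to0
\end{equation}
{\em for $w=\kappa$.} The function $\kappa$ is continuous and $[\kappa]<\infty$.
By cutting off its tails and smoothing, it can be approximated in $[\cdot]$ by
even $C^\infty$ functions $w$ with bounded support. By \eqref{e:CS} and
\eqref{e:R}, it is enough to prove \eqref{e:bdd} for such $w$. The terms with
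$i=j$ are handled by the mean ergodic theorem. The remaining terms form the
operator
\[
G(h)=\frac1N\sum_{i<j}K_w\Big(\frac{j-i}h\Big)D_j\otimes D_i
\]
and its adjoint. As $K_w$ is a Schwartz function, $G(0+)=0$. If $\|D\|\le\beta$,
the orthogonality of martingale differences gives, for all $h>0$,
\[
E\|G'(h)\|_\cS^2\le\frac{\beta^4}{Nh^2}\sum_{k\ge1}
\Big(\frac khK_w'\Big(\frac kh\Big)\Big)^2\le\frac{c_w\beta^4}{Nh}.
\]
Hence, with $b=\max\cH_N$,
\[
E\sup_{h\le b}\|G(h)\|_\cS\le\int_0^bE\|G'(h)\|_\cS\,dh=O\big((b/N)^{1/2}\big).
\]
On a finite dimensional subspace the two operator norms are equivalent, so
\eqref{e:bdd} follows.

{\em Step 4: conclusion.} Take $D$ and $Z$ from Lemma~\ref{l:app}. Then
\begin{equation}\label{e:close}
\limsup_{N\to\infty}N^{-1/2}\Big\|\sum_{i=1}^N(\eg_i-D_i)\Big\|_2\le\eta,
\qquad\|C-ED\otimes D\|_\cN\le\eta(2\tn{\eg_0}+\eta),
\end{equation}
where the second bound follows from the first and \eqref{e:C}. Put
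$x_i=\eg_i-\bar\eg_N$, so that $\hat C_{N,h}=Q_h^\kappa(x,x)$. Steps 1 and 2 and
\eqref{e:R} show that $p(x)\le[\kappa]^{1/2}\tn{\eg_0}$ and
$p(x-D)\le[\kappa]^{1/2}\eta$. By \eqref{e:cont}--\eqref{e:close},
\[
\limsup_{N\to\infty}E\sup_{h\in\cH_N}\|\hat C_{N,h}-C\|_\cN
\le(1+[\kappa])\,\eta\,(2\tn{\eg_0}+\eta),
\]
and $\eta$ is arbitrary. Finally, under \eqref{e:hhat} there are deterministic
$a_N\to\infty$ and $b_N=o(N)$ with $P\{a_N\le\hat h\le b_N\}\to1$. This gives the
last claim of Theorem~\ref{t:main}.
\end{proof}

In the rest of this section $K$ has bounded support, and
$Q_h(x,y)=N^{-1}\sum_{i,j}K((i-j)/h)\,x_i\otimes y_j$. The row sums
$k_j=\sum_{i=1}^NK((i-j)/h)$ and their average $\bar k$ are $O(h)$, and
\begin{equation}\label{e:center}
\hat C_{N,h}-Q_h(\eg,\eg)=\bar k\,\bar\eg_N\otimes\bar\eg_N
-\frac1N\sum_{j=1}^Nk_j(\eg_j\otimes\bar\eg_N+\bar\eg_N\otimes\eg_j).
\end{equation}

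The series in Theorem~\ref{t:sharp} consists of rare clusters of large values.
The gaps within a cluster are chosen from its past, in such a way that one
bandwidth groups the values in the least favorable manner. The next lemma
provides the gaps.

\begin{Lemma}\label{l:tree}
Let $n=2^d$. There are Borel functions $l_i(z_1,\ldots,z_i)$, $1\le i<n$, and
$s(z_1,\ldots,z_n)$, with values in $\{1,\ldots,2^n\}$, which have the following
property. Cut $\{1,\ldots,n\}$ between $i$ and $i+1$ exactly when $l_i>s$, and
let $V(z)$ be the sum of $(\sum_{i\in J}z_i)^2$ over the resulting blocks $J$.
If the $z_i$ are independent standard normal, then
$P\{V(z)\ge(n/4)\log d\}\to1$ as $d\to\infty$.
\end{Lemma}

\begin{proof}
Let $V_d(z)$ be the maximum of $\sum_J(\sum_{i\in J}z_i)^2$ over all partitions
of $\{1,\ldots,2^d\}$ into dyadic intervals. If $z=(z',z'')$ is split into
halves, then
\[
V_{d+1}(z)=\max\Big\{V_d(z')+V_d(z''),\ \Big(\sum_iz_i\Big)^2\Big\}.
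\]
We show by induction that $V=V_d$ can be achieved with values in
$\{1,\ldots,L_d\}$, where $L_0=1$ and $L_{d+1}=L_d^2+1$. Note that
$L_d\le2^{n-1}$. For $d=0$, take $s=1$. Given the functions $l_i',s'$ of $z'$
and $l_i'',s''$ of $z''$, put $L=L_d$ and, for $1\le i<n$,
\[
l_i=(l_i'-1)L+1,\qquad l_n=L^2+1,\qquad l_{n+i}=(s'-1)L+l_i'' .
\]
Each $l_j$ depends only on $z_1,\ldots,z_j$. The threshold $s=L^2+1$ produces no
cut. The threshold $s=(s'-1)L+s''$ produces the middle cut, the cuts with
$l_i'>s'$ in the left half, and those with $l_i''>s''$ in the right half.
Choosing the better of these two thresholds gives $V=V_{d+1}$.

Call a dyadic interval $J$ good if $(\sum_{i\in J}z_i)^2\ge(|J|/2)\log d$. Let
$J_0\subset\ldots\subset J_d$ be the dyadic intervals containing a given index.
The sum over $J_k\setminus J_{k-1}$ is normal with variance $|J_k|/2$. So, given
the variables indexed by $J_{k-1}$, the interval $J_k$ is good with probability
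at least $\pi_d=P\{z_1\ge(\log d)^{1/2}\}$. Since $d\pi_d\to\infty$, the
expected fraction of indices not covered by good intervals is at most
$(1-\pi_d)^d\to0$. With probability tending to one, the maximal good intervals
therefore cover at least $n/2$ indices, and then $V_d\ge(n/4)\log d$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:sharp}}]
For each $r\ge1$ we choose an integer $d=d_r$ and set
\[
n=2^d,\quad\Theta=n^4,\quad\Lambda=\Theta^{2^n+1/2},\quad N=\Lambda^6,\quad
v=\frac r{\log d},\quad A=\Big(\frac{vN}n\Big)^{1/2},
\]
adding the subscript $r$ when needed. If $r$ is fixed and $d\to\infty$, then
$A\to\infty$ and $\log_4A\sim\log d$. For a standard normal $z$, dominated
convergence and the inequality $\log_4(ab)\le\log_4a+\log_1b$ give
$Ez^2g(2A|z|)=o(\log_4A)$. We can thus choose $d_r\uparrow\infty$ so that
\begin{equation}\label{e:choice}
v_r\,Ez^2g(2A_r|z|)\le2^{-r},\qquad A_{r+1}\ge2A_r .
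\end{equation}
In particular, $v_r\le2^{-r}$.

Let $\delta_t=(\gamma_{t,r},z_{t,r})_{r\ge1}$. All these variables are
independent, $z_{t,r}$ is standard normal, and $\gamma_{t,r}$ is Bernoulli with
mean $1/N_r$. The $r$--cluster of $u\in\mathbb Z$ consists of the times
\[
t_1=u+1,\qquad t_{i+1}=t_i+\Lambda\Theta^{l_i(z_{t_1,r},\ldots,z_{t_i,r})},
\quad1\le i<n,
\]
with $l_i$ from Lemma~\ref{l:tree}. It lies in $(u,u+\Lambda^2]$. The event
$\{t_i=t\}$ is determined by the $z_{j,r}$ with $j<t$, so
$z_{t_1,r},\ldots,z_{t_n,r}$ are independent standard normal. Let $\chi_{t,r}$
be the indicator that $t$ belongs to the $r$--cluster of some $u$ with
$\gamma_{u,r}=1$. It is a function of $\delta_{t-1},\delta_{t-2},\ldots$, and by
stationarity $E\chi_{t,r}\le n_r/N_r$. These bounds are summable in $r$, so
\[
\eg_t=\sum_{r\ge1}A_r\chi_{t,r}z_{t,r}
\]
is almost surely a finite sum. Given the past, $\eg_t$ is centered normal. Its
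standard deviation is at most $2A_r$, where $r$ is the largest index with
$\chi_{t,r}=1$. By \eqref{e:choice},
\[
E\eg_0^2g(|\eg_0|)\le\sum_r\frac{n_r}{N_r}\,4A_r^2\,Ez^2g(2A_r|z|)\le4,
\]
and the $\eg_t$ are martingale differences.

We now take $N=N_r$ and let $r\to\infty$. Let $\Omega_r$ be the event that
exactly one $u\in(-\Lambda^2,N]$ has $\gamma_{u,r}=1$, and that this $u$ lies in
$[0,N-\Lambda^2]$. Then $P(\Omega_r)\to e^{-1}$. We argue conditionally on
$\Omega_r$. Write $\eg_t=x_t+y_t$, where $x_t=A\chi_{t,r}z_{t,r}$. In
$\{1,\ldots,N\}$, the sequence $x$ is supported on a single cluster, where it
takes the values $A\zeta_i$, with $\zeta_i=z_{t_i,r}$ independent standard
normal. Choose
\[
h=\Lambda\Theta^{s(\zeta)+1/2}\in[\Lambda,\Lambda^2]=[N^{1/6},N^{1/3}].
\]
If $i$ and $j$ lie in the same block of Lemma~\ref{l:tree}, then
$|t_i-t_j|\le h/n$, so $|K((t_i-t_j)/h)-1|\le c/n$. Otherwise
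$|t_i-t_j|\ge n^2h$, and the weight vanishes for large $r$. Hence
\[
Q_h(x,x)\ge\frac{A^2}N\Big(V(\zeta)-\frac cn\Big(\sum|\zeta_i|\Big)^2\Big)
\ge\frac vn\Big(V(\zeta)-c\sum\zeta_i^2\Big),
\]
which exceeds $r/4-1$ with probability tending to one.

The $y_t$ are uncorrelated, have variance at most one, and are independent of
$x$, $h$ and $\Omega_r$. Also $\int|\kappa|<\infty$, because $u\kappa(u)$ is
square integrable by Plancherel's theorem. Taking expectations over $y$ only,
and using \eqref{e:CS} for the first bound, we find
\[
E|Q_h(y,y)|\le\int|\kappa|,\qquad
EQ_h(x,y)^2\le\frac{ch}{N^2}\Big(\sum_t|x_t|\Big)^2
\le\frac{cvh}N\sum\zeta_i^2\convP0 .
\]
Finally, $\bar\eg_N=O_P(N^{-1/2})$ and $N^{-1}\sum|\eg_j|=O_P(1)$, so the
right--hand side of \eqref{e:center} is $O_P(N^{-1/6})$. We conclude that, given
$\Omega_r$, $\hat C_{N,h}\ge r/4-O_P(1)$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:det}}(ii)]
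Let $Y$ and $Y'$ be mean zero functions of the $\delta_j$ with $|j|<m$ and
$|j|<m'$, respectively, where $m\le m'$ and $\|Y\|_2=\|Y'\|_2=1$. For real
numbers $c_i$,
\begin{equation}\label{e:lin}
\Big\|\sum c_iY_i\Big\|_2^2\le4m\sum c_i^2 .
\end{equation}
Consider the terms of $Q_h(Y,Y')$ with $|i-j|\le2m'$. Summing first over $i$ and
using \eqref{e:lin}, we see that the expected Hilbert--Schmidt norm of their sum
is at most $c(mm')^{1/2}$. By the ergodic theorem, this sum converges in mean to
$\sum_kEY_k\otimes Y_0'$.

For $j-i>2m'$, independence gives $E\|Y_i\otimes Y_j'\|_\cS^2=1$. Two such
terms, indexed by $(i,j)$ and $(k,l)$, are orthogonal unless $|i-k|<2m$ and
$|j-l|<2m'$, since otherwise the earlier $Y$ factor or the later $Y'$ factor is
independent of the other three. The contribution of these terms to $Q_h(Y,Y')$
therefore has second moment at most $cmm'h/N$. The terms with $i-j>2m'$ are
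treated symmetrically.

We apply these facts to the decomposition \eqref{e:dyadic}. For $h\le N$, we
have $E\|Q_h(Y^{(r)},Y^{(s)})\|_\cS\le c\alpha_r\alpha_s$, and
$Q_h(Y^{(r)},Y^{(s)})$ converges in mean to
\[
C_{r,s}=\lim_{N\to\infty}\frac1N\sum_{i,j=1}^NE\,Y_i^{(r)}\otimes Y_j^{(s)} .
\]
By \eqref{e:lin}, the expression under the limit also has norm at most
$c\alpha_r\alpha_s$. Dominated convergence now shows that $\sum_{r,s}C_{r,s}=C$
and $E\|Q_h(\eg,\eg)-C\|_\cS\to0$. By \eqref{e:dyadic} and \eqref{e:lin},
$\|\sum c_j\eg_j\|_2\le2(\sum_r\alpha_r)(\sum c_j^2)^{1/2}$. So the expected
norm of \eqref{e:center} is $O(h/N)$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:det}}(iii)]
Let $\mathbf A$ be the $N\times N$ matrix with entries $K((i-j)/h)$, and
$\mathbf J$ the projection which subtracts the mean of the coordinates. Let $w$
be an even $C^\infty$ function with bounded support and $|w|\le1$. The Toeplitz
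matrix $\mathbf G$ with symbol $w(h\lambda)$, $|\lambda|\le\pi$, has operator
norm at most one. For large $h$ its entries are $K_w((i-j)/h)/(2\pi h)$. Thus
\[
\frac{\|\mathbf A\|_\cN}N\ge\frac{\tr(\mathbf{AG})}N
=\frac1{2\pi h}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)
K\Big(\frac kh\Big)K_w\Big(\frac kh\Big)\to\int\kappa w .
\]
The supremum of the limit over $w$ is $\int|\kappa|=\infty$. The matrix
$\mathbf A-\mathbf{JAJ}$ has rank at most two and operator norm $O(h)$. Hence
$\|\mathbf{JAJ}\|_\cN/N\to\infty$, and we can choose $N_r\uparrow\infty$ for
which this ratio is at least $r4^r$.

Take disjoint subsets $\mathcal B_r$ of an orthonormal basis, with
$|\mathcal B_r|=N_r^3$. Let the $e_{i,r}$ be independent and uniform on
$\mathcal B_r\cup(-\mathcal B_r)$, and put $\eg_i=\sum_r2^{-r}e_{i,r}$. Let
$N=N_r$. With probability at least $1-1/N$, the vectors
$e_{1,r},\ldots,e_{N,r}$ are orthonormal. The compression of $\hat C_{N,h}$ to
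their span then has the matrix $4^{-r}N^{-1}\mathbf{JAJ}$, so
$\|\hat C_{N,h}\|_\cN\ge r$.
\end{proof}

\section{Proofs of the results of Section \ref{s:te}}\label{s:p-te}

\begin{proof}[{\sc Proof of Theorem \ref{t:test}}]
Let $\Delta=\hat\Sigma-\Sigma$, and let $\Delta_+$ be its positive part. Both
$\hat\Sigma$ and $\Sigma$ are dominated by $\Sigma+\Delta_+$. By the min--max
principle, $\sum_i\max(\hat\lambda_i,\lambda_i)\le\tr\Sigma+\tr\Delta_+$. Since
$\sum_i\hat\lambda_i\ge\tr\hat\Sigma$,
\[
\sum_i|\hat\lambda_i-\lambda_i|\le2\tr\Delta_+-\tr\Delta=\|\Delta\|_\cN ,
\]
which tends to zero in probability by Theorem~\ref{t:main}. The left--hand side
bounds the conditional $L^1$ distance between $\sum\hat\lambda_iz_i^2$ and
$\sum\lambda_iz_i^2$. The distribution function of the latter variable is
continuous, and strictly increasing on $(0,\infty)$. So $\hat q_\alpha$
converges in probability to its $(1-\alpha)$ quantile.

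Next, $N^{-1/2}\sum_{i\le N}\eg_i$ converges in distribution to a centered
Gaussian element with covariance $C$. Limit theorems of this kind are known, see
Dedecker and Merlev\`ede (2003), and here the claim follows from
\eqref{e:close}. Indeed, the finite dimensional stationary ergodic martingale
differences $D_i$ satisfy the central limit theorem (Billingsley, 1961), and
centered Gaussian laws converge weakly when their covariances converge in the
trace norm. The same holds for the second sample. By independence,
$(NM/(N+M))^{1/2}(\bar\eg_N-\bar\eg_M^*)$ has a centered Gaussian limit with
covariance $\Sigma$. Consequently, $U_{N,M}$ converges in distribution to
$\sum\lambda_iz_i^2$ under $H_0$, and $U_{N,M}\convP\infty$ under $H_A$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent
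covariance matrix estimation. {\em Econometrica} 59, 817--858.
\item Berkes, I., Horv\'ath, L. and Rice, G. (2016). On the asymptotic normality
of kernel estimators of the long run covariance of functional time series.
{\em J. Multivariate Anal.} 144, 150--175.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
{\em Proc. Amer. Math. Soc.} 12, 788--792.
\item Dedecker, J. and Merlev\`ede, F. (2003). The conditional central limit
theorem in Hilbert spaces. {\em Stochastic Process. Appl.} 108, 229--262.
\item de Jong, R.M. and Davidson, J. (2000). Consistency of kernel estimators of
heteroscedastic and autocorrelated covariance matrices. {\em Econometrica} 68,
407--423.
\item Dudley, R.M. (1973). Sample functions of the Gaussian process.
{\em Ann. Probab.} 1, 66--103.
\item Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of
kernel-type function estimators. {\em Ann. Statist.} 33, 1380--1403.
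\item Gordin, M.I. (1969). The central limit theorem for stationary processes.
{\em Soviet Math. Dokl.} 10, 1174--1176.
\item Hannan, E.J. (1973). Central limit theorems for time series regression.
{\em Z. Wahrsch. Verw. Gebiete} 26, 157--170.
\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean
of functional time series and a two sample problem. {\em J. R. Stat. Soc. B} 75,
103--122. arXiv:1105.0019.
\item Horv\'ath, L., Rice, G. and Whipple, S. (2016). Adaptive bandwidth
selection in the long run covariance estimator of functional time series.
{\em Comput. Statist. Data Anal.} 100, 676--693.
\item Kallenberg, O. (2002). {\em Foundations of Modern Probability}, 2nd ed.
Springer.
\item Kirch, C., Rano\v{s}ov\'a, H. and Wendler, M. (2026). Fully functional
weighted testing for abrupt and gradual location changes in functional time
series. arXiv:2601.16058.
\item Lewko, A. and Lewko, M. (2015). An exact asymptotic for the square
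variation of partial sum processes. {\em Ann. Inst. H. Poincar\'e Probab.
Statist.} 51, 1597--1619.
\item Liu, W. and Wu, W.B. (2010). Asymptotics of spectral density estimates.
{\em Econometric Theory} 26, 1218--1245.
\item Monroe, I. (1976). Almost sure convergence of the quadratic variation of
martingales: a counterexample. {\em Ann. Probab.} 4, 133--138.
\item Panaretos, V.M. and Tavakoli, S. (2013). Fourier analysis of stationary
time series in function space. {\em Ann. Statist.} 41, 568--603.
\item Qian, J. (1998). The $p$-variation of partial sum processes and the
empirical process. {\em Ann. Probab.} 26, 1370--1383.
\item Rice, G. and Shang, H.L. (2017). A plug-in bandwidth selection procedure
for long-run covariance estimation with stationary functional time series.
{\em J. Time Series Anal.} 38, 591--609.
\item Taylor, S.J. (1972). Exact asymptotic estimates of Brownian path
variation. {\em Duke Math. J.} 39, 219--241.
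\item van Delft, A. (2020). A note on quadratic forms of stationary functional
time series under mild conditions. {\em Stochastic Process. Appl.} 130,
4206--4251.
\end{list}

\end{document}
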